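\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}

\title{Finite-Depth Chaos in Almost Every\\ Self-Attention System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical experiments indicate that particle models of self-attention are chaotic for specially chosen constant matrices. We prove that, at low temperature, chaos is present for almost all matrices, occurs within finite depth, and affects the output. Suppose that the embedding dimension and the number of tokens exceed absolute constants. Then almost every attention head has an open set of prompts, independent of the inverse temperature $\beta$, on which the flow stretches by a factor $e^{\gamma\beta}$. Every ball of radius $e^{-\gamma\beta}$ in this set sends a fixed proportion of its volume to each of two sets of outputs a fixed distance apart. In particular, the output has no zero-temperature limit along any sequence of temperatures. The hypotheses are two explicit rank conditions. They allow depth-dependent weights, feedforward terms, and causal masks, and they hold even for almost every head with gradient structure. The proof shows that, near a tie between attention scores, the weights obey a Lotka--Volterra system selected by the prompt. We then construct a system of the available type in which a chaotic attractor decides between two equilibria.
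\end{abstract}

\section{Introduction}

The transformer of Vaswani et al.~\cite{Vaswani} processes a prompt by passing its tokens through a stack of attention layers. When depth is treated as continuous time, the tokens become interacting particles on a compact manifold. This viewpoint was developed by Lu et al.~\cite{Lu}, Sander et al.~\cite{Sander}, and Geshkovski, Letrouit, Polyanskiy, and Rigollet~\cite{GLPR}.

To fix notation, let $X=(x_1,\dots,x_N)\in(\mathbb S^{d-1})^N$ be a prompt and let $\Pi_x=I-xx^\top$. We consider
\begin{equation}\label{eq:model}
\dot x_i=\Pi_{x_i}\Big(\sum_j\alpha_{ij}A(t)x_j+\mathsf F(t,x_i)\Big),
\qquad
\alpha_{ij}=\frac{\exp(\beta x_i^\top B(t)x_j)}{\sum_k\exp(\beta x_i^\top B(t)x_k)}.
\end{equation}
Here $A=V$ is the value matrix, $B=Q^\top K$ is the query--key matrix, and $\mathsf F$ is an optional feedforward term. All three are smooth and independent of $\beta$. The sums run over all tokens or, under a causal mask, over the indices not exceeding $i$. Particles on an ellipsoid $x^\top Wx=1$ are covered by taking $A=W^{1/2}VW^{-1/2}$ and $B=W^{-1/2}Q^\top KW^{-1/2}$. We write $\Phi^t_\beta(X)$ for the state at depth $t$.

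If $A=B=B^\top$ is constant, $\mathsf F=0$, and there is no mask, then \eqref{eq:model} is a gradient system and all orbits converge~\cite{GLPR,MJ}. Mireles James~\cite{MJ} points out that these assumptions are nongeneric, and gives numerical evidence of chaotic attractors for particular constant matrices that violate them. He closes by asking whether such dynamics survive when the weights vary with depth or come from training, and whether stretching and folding play a part in what a transformer computes.

Examples of attractors cannot settle these questions. The weights of a network are not ours to choose. Moreover, a network has finite depth and changing weights, so attractors and Lyapunov exponents are not even defined for it. Our main result addresses both difficulties. For an integer $d_0$, consider the following conditions on a pair of matrices.
\begin{itemize}
\item[(H1)] The matrix $A^\top B+B^\top A$ has rank at least $d_0$.
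\item[(H2)] For some unit vector $\bar x$, the vectors $\bar x$, $B^\top\bar x$, and $A^\top\Pi_{\bar x}B^\top\bar x$ are linearly independent.
\end{itemize}

\begin{theorem}[Finite-depth chaos]\label{thm:main}
There are absolute constants $d_0,N_0$ with the following property. Suppose that $(A(0),B(0))$ satisfies {\rm(H1)} and {\rm(H2)}, and that $N\ge N_0$. For every sufficiently small $T>0$ there are a nonempty open set $U$ of prompts, disjoint compact sets $\Omega_\pm\subset(\mathbb S^{d-1})^N$, a depth $T_1\in(0,T)$, and $\gamma>0$ such that the following hold for all sufficiently large $\beta$.
\begin{itemize}
\item[(i)] $\|D\Phi_\beta^{T_1}(X)\|\ge e^{\gamma\beta}$ for every $X\in U$.
\item[(ii)] For every ball $\mathcal B\subset U$ of radius at least $e^{-\gamma\beta}$, and for both signs,
\[
\operatorname{vol}\{X\in\mathcal B:\Phi^T_\beta(X)\in\Omega_\pm\}\ge\gamma\operatorname{vol}\mathcal B .
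\]
\end{itemize}
\end{theorem}

The exponential scale is optimal up to the value of $\gamma$, since Gronwall's inequality gives $\|D\Phi_\beta^t\|\le e^{C(1+\beta)t}$. It is essential that $U$ and $\Omega_\pm$ do not depend on $\beta$. Exponential sensitivity at an exceptional prompt, balanced on a repelling tie, involves no chaos.

\begin{corollary}[Genericity and loss of determinism]\label{cor:main}
Let $d\ge d_0$. Conditions {\rm(H1)} and {\rm(H2)} hold outside a proper algebraic subset of each of the following families:
\begin{itemize}
\item[(a)] all pairs $(A,B)$;
\item[(b)] the gradient pairs $A=B=B^\top$;
\item[(c)] the pairs $A=O^\top V$, $B=Q^\top K$ with $O,V,Q,K\in\R^{k\times d}$ and $d_0\le k\le d$.
\end{itemize}
In the setting of Theorem~\ref{thm:main}, for every sequence $\beta_k\to\infty$, the outputs $\Phi^T_{\beta_k}(X)$ fail to converge for almost every $X\in U$.
\end{corollary}

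\begin{proof}
For fixed $\bar x$, each condition says that a polynomial does not vanish, so one example per family suffices. Take $A=B=\operatorname{diag}(1,\dots,k,0,\dots,0)$ and $\bar x$ proportional to $(1,1,1,0,\dots,0)$.

By (ii), the prompts whose outputs avoid $\Omega_+$ for all $k\ge k_0$ fill at most the proportion $1-\gamma$ of any ball in $U$. They form a null set by the Lebesgue density theorem. The same holds for $\Omega_-$, so almost every sequence of outputs visits both sets infinitely often.
\end{proof}

\begin{remark}[Scope of the hypotheses]
Case (b) is consistent with the gradient theory, which concerns $t\to\infty$ at fixed $\beta$. It shows that gradient structure does not prevent chaos at finite depth. Some hypothesis beyond (H1) is needed: if $A=B=I$ and $\mathsf F=0$, distinct tokens attend to themselves and $\Phi^T_\beta(X)\to X$. Condition (H2) fails whenever $A$ or $B$ is scalar.
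\end{remark}

The mechanism is as follows. When the scores of one token are nearly tied, its attention weights move on the time scale $1/\beta$, so a fixed depth is a long time for them. In Section~\ref{sec:tie} we show that they follow a Lotka--Volterra system whose coefficients can be chosen through the prompt, within a class that depends on the head only through a sign. In Section~\ref{sec:switch} we deduce Theorem~\ref{thm:main} from the existence in this class of a \emph{chaotic switch}. In a switch the ties form one after another, the weights settle on a chaotic attractor, and their state then decides which ties break. Sections~\ref{sec:block} and~\ref{sec:coupled} construct a switch for either sign. The main difficulty is that the class is narrow. For $A$ and $B$ near the identity, for example, the available interaction matrix is repelling except for a term of rank one.

Nonconvergent attention dynamics have also been studied by Li et al.~\cite{Li} for a linear kernel, and chaos in language models has been investigated experimentally by Jaca, Benedek, and T\"or\"ok~\cite{Jaca}. For a related model without normalization, \cite[Problem~6]{GLPR} asks for a principle selecting a unique zero-temperature solution. Alcalde, Geshkovski, and Ruiz-Balet~\cite{Alcalde} prove well-posedness for identity values and positive definite $B$, under conditions on the prompt. Corollary~\ref{cor:main} shows that, for \eqref{eq:model}, lowering the temperature provides no such principle for almost any head.

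Fast dynamics inside a smoothed discontinuity, and the resulting loss of determinism, are familiar in piecewise-smooth systems~\cite{Jeffrey,NovaesJeffrey,GH}. Drivas, Mailybaev, and Raibekas~\cite{DMR} obtain random limits from chaos at an isolated singularity. The realization of prescribed dynamics in population models goes back to Smale~\cite{Smale}; see Kozlov and Vakulenko~\cite{KV} for Lotka--Volterra systems. Those constructions use interactions that a given attention head need not supply.

\section{A Lotka--Volterra model near a tie}\label{sec:tie}

A \emph{Kolmogorov system} has the form $\dot p_j=p_jf_j(p)$, with smooth \emph{rates} $f_j$ on a relatively open subset of $[0,\infty)^n$. We call its coordinates \emph{species}. For $\sigma=\pm1$, let $\mathcal S_\sigma$ be the closure of the set of matrices $\sigma GD$, where $G$ is symmetric positive definite and $D$ is positive diagonal. A \emph{Lotka--Volterra system of type $\sigma$} has rates
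\[
f_j(p)=c_j+(Sp)_j+\rho\cdot p,\qquad S\in\mathcal S_\sigma,\quad c,\rho\in\R^n .
\]

\begin{proposition}[Realization by a prompt]\label{prop:real}
Suppose that at $t=0$ condition {\rm(H2)} holds and $\sigma(A^\top B+B^\top A)$ has at least $2n+7$ positive eigenvalues. Let $N\ge2n+1$. Let $f$ be a Lotka--Volterra system of type $\sigma$ with $n$ species, let $\mathcal P\subset[0,\infty)^n$ be a compact box, and let $\varepsilon>0$.

Then there are a prompt $X_*$, constants $\delta,r,\mu_j>0$, and a smooth map $g(X,t)\in\R^n$ with $g(X_*,0)=0$, all independent of $\beta$, with the following property. For large $\beta$, the variables
\[
p_j=\mu_je^{\beta g_j(X,t)},\qquad Y=(X-X_*,t)/r,\qquad \tau=\delta^2\beta t
\]
satisfy, along solutions of \eqref{eq:model}, a system
\begin{equation}\label{eq:ext}
\frac{dp_j}{d\tau}=p_j\tilde f_j(p,Y),\qquad \frac{dY}{d\tau}=m(p,Y),
\qquad \|\tilde f-f\|_{C^2}+\|m\|_{C^2}<\varepsilon
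\end{equation}
on $\mathcal P\times\{|Y|\le1\}$. Moreover, $g(\cdot,t)$ is a submersion where $|Y|\le1$.
\end{proposition}

\begin{proof}
We use a \emph{query} $x$, \emph{keys} $x_1,\dots,x_n$, \emph{leaders} $x_1^*,\dots,x_n^*$, and $N-2n-1$ spectators. Under a causal mask, the spectators and leaders come first and the query comes last. We arrange the following pattern of maximal scores at $X_*$. The query is tied exactly between itself and the keys, key $j$ strictly prefers leader $j$, and every other token has a strict preference.

Given this pattern, set $g_j=x^\top B(t)(x_j-x)$. Near $(X_*,0)$, up to errors that are exponentially small in $\beta$ together with their derivatives,
\begin{equation}\label{eq:gap}
\dot g_j=C_j(X,t)+\sum_kM_{jk}(X,t)\alpha_k,
\qquad \alpha_k=\frac{e^{\beta g_k}}{1+\sum_le^{\beta g_l}},
\end{equation}
and $\dot X$ is a smooth function of $(X,t,\alpha)$. None of these coefficient functions depends on $\beta$.

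\emph{The coefficients.} Perturb $\bar x$ so that $B\bar x\ne0$, and denote the three vectors in (H2) by $\nu_0,\nu_1,\nu_2$. Take $x=\bar x$, $x_j=\bar x+\Delta_j$, and $x_j^*=\bar x+\Delta_j^*$. The tie means that $\nu_1\cdot\Delta_j=0$. The weight $\alpha_k$ contributes $\Pi_{\bar x}A\Delta_k$ to $\dot x$, so at $(X_*,0)$
\[
M_{jk}=\langle A\Delta_k,B\Delta_j\rangle-\nu_2\cdot\Delta_k .
\]
The number $C_j$ is a fixed smooth function of $(\Delta_j,\Delta_j^*)$ vanishing at the origin. Its linear part is $\nu_3\cdot\Delta_j+\nu_2\cdot\Delta_j^*$ for some vector $\nu_3$, which includes the contributions of $\dot B$ and $\mathsf F$.

\emph{The directions.} Let $\mathcal H=\{\nu_0,\dots,\nu_3\}^\perp$. It contains a $2n$-dimensional subspace on which $\sigma\langle Aa,Ba\rangle$ is positive definite. The hypothesis also gives $\operatorname{rank}B\ge2n+7$. Hence the vectors $a\in\mathcal H$ with $B^\top a\in\operatorname{span}(\nu_0,\nu_1,\nu_2)$ have codimension at least $2n$ in $\mathcal H$, and after a perturbation our subspace contains no such vector except zero. Inside it, choose an $n$-dimensional subspace $\mathcal V$ on which the antisymmetric part of $\langle Aa,Ba'\rangle$ vanishes. Then $\sigma\langle Aa,Ba'\rangle$ is an inner product on $\mathcal V$.

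By approximation, assume $S=\sigma GD$ with $D=\operatorname{diag}(D_k)$. For small $\vartheta>0$, choose a basis of $\mathcal V$ with $\langle Aa_k,Ba_j\rangle=\sigma G_{jk}/\vartheta$. The vectors $B^\top a_j,\nu_0,\nu_1,\nu_2$ are independent. We can therefore choose $a_j^*\perp\nu_0,\nu_1,\nu_2$ such that $a_i^\top Ba_j^*$ is zero for $i\neq j$ and equals a large number $L$ for $i=j$.

\emph{The tokens.} Given $a\perp\nu_0,\nu_1,\nu_2$ and numbers $s_1,s_2$, the implicit function theorem gives a vector $\Delta=\delta a+O(\delta^2)$, smooth in $\delta$, with
\[
|\bar x+\Delta|=1,\qquad \nu_1\cdot\Delta=\delta^2s_1,\qquad \nu_2\cdot\Delta=\delta^2s_2 .
\]
Use the data $(a,s_1,s_2)=(a_j,0,-\rho_j/(\vartheta D_j))$ for key $j$, the data $(a_j^*,-1,s_j^*)$ for leader $j$, and $(0,-1,0)$ for the spectators. The limit of $\delta^{-2}C_j$ is $s_j^*$ plus a number independent of $s_j^*$. Choose $s_j^*$ so that this limit is $c_j$.

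The query has the required pattern. The score that key $i$ gives to $\bar x+\Delta$, minus the score it gives to the query, is $\delta^2(s_1+a_i^\top Ba)+O(\delta^3)$. For large $L$ and small $\delta$, key $i$ therefore strictly prefers its leader.

Finally, perturb the leaders and spectators to remove the ties in their own rows. This is possible because no difference $x_i^\top B(x_k-x_l)$ in such a row vanishes identically as an analytic function of these free tokens. This is clear if $k$ or $l$ is a free token other than $i$. If $k=i$ and $l$ is not free, it follows from $Bx_l\ne0$. If neither is free, it follows from the injectivity of $B$ on $\mathcal V$.

\emph{The limit.} Set $\mu_k=1/(\vartheta D_k)$. At $Y=0$, Equation~\eqref{eq:gap} becomes
\[
\frac{d\log p_j}{d\tau}=c_j+\frac{(Sp)_j+\rho\cdot p}{1+\vartheta\sum_kD_kp_k}+O(\delta).
\]
This is the usual passage from replicator to Lotka--Volterra coordinates~\cite{HS}. Taking $\vartheta$, $\delta$, $r$, and $1/\beta$ small, in this order, gives \eqref{eq:ext}. The key $x_j$ enters only $g_j$, with tangential gradient close to $\Pi_{\bar x}B^\top\bar x\neq0$. Hence $g(\cdot,t)$ is a submersion.
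\end{proof}

\section{Chaotic switches}\label{sec:switch}

A prompt a fixed distance from the tie corresponds to exponentially small values of $p$. We therefore need dynamics that can be reached from the origin. From now on, dots denote derivatives in $\tau$.

Let $\F_k=\{p\ge0:p_j=0\text{ for }j>k\}$. An \emph{open face} is a set on which specified species are positive and the others vanish. A species that vanishes on a compact invariant set \emph{invades} it if its rate has positive average for every invariant probability measure on the set. It \emph{dies out} there if all these averages are negative.

\begin{definition}
A \emph{chaotic switch} for a Kolmogorov system with $n$ species consists of compact invariant sets $\Lambda_0=\{0\},\Lambda_1,\dots,\Lambda_{n-1}$, each contained in one open face, and two hyperbolic sinks $p^\pm$, with the following properties.
\begin{itemize}
\item[(S1)] The set $\Lambda_k\subset\F_k$ is asymptotically stable in $\F_k$. Species $k+1$ invades it, and those among the first $k$ species that vanish on it die out there.
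\item[(S2)] Let $W_k$ consist of the points of $\F_{k+1}\setminus\F_k$ whose backward orbits tend to $\Lambda_k$. For $k<n-1$, their forward orbits tend to $\Lambda_{k+1}$.
\item[(S3)] Over $\Lambda_{n-1}$ there is a dominated splitting $\R^n=E^u\oplus E^{cs}$. The bundle $E^u$ is one-dimensional, uniformly expanded, and tangent to the open face containing $\Lambda_{n-1}$.
\item[(S4)] The strong unstable curve of every point of $W_{n-1}$ meets the basins of both sinks.
\item[(S5)] Some species $j_*$ is positive at $p^+$ and zero at $p^-$.
\end{itemize}
\end{definition}

We use the standard theory of dominated splittings~\cite{HPS,BDV}. By (S3), there is an invariant expanding cone field near $\Lambda_{n-1}$, which persists under $C^1$ perturbations. A point whose backward orbit stays in this region has a local strong unstable curve, characterized by the tangency of all its backward images to the cones. It depends continuously on the point and on the system. The curves in (S4) are obtained from the local ones by the flow.

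\begin{proposition}[Existence of switches]\label{prop:exist}
For each $\sigma=\pm1$, some Lotka--Volterra system of type $\sigma$ has a chaotic switch.
\end{proposition}

This is proved in Sections~\ref{sec:block} and~\ref{sec:coupled}.

\subsection{Perturbative persistence}

Fix a switch, and denote the flow by $\varphi^\tau$. Let $\mathcal N_k$ be a small compact neighborhood of $\Lambda_k$ in $\F_k$ whose relative boundary is crossed strictly inward, for instance a sublevel set of a smooth Lyapunov function~\cite{Wilson}. For small $s$, let $\mathcal C_k=\mathcal N_k\times[0,s]\subset\F_{k+1}$. We call $\mathcal N_k\times\{s\}$ the \emph{lid} of this cylinder. The lid points whose backward orbits stay in $\mathcal C_k$ form a compact set $\mathcal L_k\subset W_k$.

The following properties hold for \eqref{eq:ext} when $\varepsilon$ is small, with constants $C,\lambda>0$ independent of $\varepsilon$. In (P1) and (P2), the species after $k+1$ are assumed small and are treated as part of the perturbation.
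\begin{itemize}
\item[(P1)] Orbits leave $\mathcal C_k$ only through the lid. During a time $\tau$ spent in $\mathcal C_k$, the quantity $\log p_{k+1}$ increases by at least $\lambda\tau-C$.
\item[(P2)] An orbit that reaches the lid after a long stay in $\mathcal C_k$ does so near $\mathcal L_k$. The distance tends to zero as the stay lengthens and the perturbation shrinks. If $k<n-1$, the orbit then enters $\mathcal C_{k+1}$ within bounded time.
\item[(P3)] Near $\mathcal C_{n-1}\times\{|Y|\le1\}$ there is a cone field $\mathcal K$ around $E^u\times\{0\}$ with the following property. If a tangent vector $v$ starts in $\mathcal K$ and its orbit stays in this region, then for $\tau'\le\tau$
\[
|v(\tau)|\ge C^{-1}e^{\lambda(\tau-\tau')}|v(\tau')|,
\qquad \|\mathcal D(\tau,\tau')\|\le C\,\frac{|v(\tau)|}{|v(\tau')|},
\]
where $\mathcal D(\tau,\tau')$ is the derivative of the flow from $\tau'$ to $\tau$.
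\end{itemize}
Indeed, invasion implies that the integral of $f_{k+1}$ over some fixed time exceeds $1$ along every orbit in $\Lambda_k$. This persists near $\Lambda_k$ and gives (P1). A limit of orbits as in (P2) is a backward orbit in $\mathcal C_k$, so (P2) follows from (S2) and compactness. For (P3), adjoin the neutral $Y$ directions to $E^{cs}$. The second inequality holds because adding any sufficiently small vector to $v/|v|$ leaves it in a wider invariant cone.

We also record a consequence of (S4) and the compactness of $\mathcal L_{n-1}$.
\begin{itemize}
\item[(P4)] Given $L_0>0$, there are a time $\tau_1$ and compact subsets $K_\pm$ of the two basins such that, for every $y\in\mathcal L_{n-1}$, the strong unstable arc of length $L_0/2$ centered at $\varphi^{-\tau_1}y$ meets the interiors of both $K_\pm$.
\end{itemize}

\begin{lemma}\label{lem:persist}
A chaotic switch persists under perturbations of the rates that are $C^1$-small on a sufficiently large compact subset of the domain.
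\end{lemma}

\begin{proof}
Take the maximal invariant subsets of the $\mathcal N_k$ as the new sets $\Lambda_k$. The signs of the average rates persist as in (P1). Species that die out must vanish on orbits that remain in $\mathcal N_k$ for all time, so the new sets lie in the same open faces. This gives (S1). Every orbit in the new $W_k$ crosses the lid near $\mathcal L_k$, which gives (S2). The cone fields, in $\R^n$ and in the invariant face, give (S3). Property (P4) and continuity of strong unstable curves give (S4). Hyperbolic sinks persist in their own faces, which gives (S5).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n_\sigma$ be the number of species in Proposition~\ref{prop:exist}, and put
\[
d_0=4\max_\sigma n_\sigma+14,\qquad N_0=2\max_\sigma n_\sigma+1 .
\]
By (H1), Proposition~\ref{prop:real} applies for some sign $\sigma$, with $n=n_\sigma$. Fix the corresponding switch. Choose a small $L_0$, depending only on the constants in (P3) and on $f$, and take $\tau_1,K_\pm$ from (P4). Then apply Proposition~\ref{prop:real} with a large box and a sufficiently small $\varepsilon$. Token speeds are bounded independently of $\beta$. Hence, for small $T$, prompts within $r/2$ of $X_*$ satisfy $|Y|<1$ up to depth $T$.

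\emph{Step 1: the open set.} For small numbers $0<h_1\ll h_2\ll\dots\ll h_n$, let
\[
U=\big\{X:\ |X-X_*|<r/2,\ \ -\tfrac53h_j<g_j(X,0)<-\tfrac43h_j\ \text{ for all }j\big\}.
\]
This set is nonempty because $g(\cdot,0)$ is a submersion. For large $\beta$, initially $-2\beta h_j\le\log p_j\le-\beta h_j$.

We claim that every orbit from $U$ reaches the lid of $\mathcal C_k$ at a time $\tau$ between $\beta h_{k+1}/C_1$ and $C_1\beta h_{k+1}$, and for $k<n-1$ enters $\mathcal C_{k+1}$ by the latter time. Here $C_1$ is independent of the $h_j$, provided their successive ratios are large. Suppose that the orbit enters $\mathcal C_k$ by time $C_1\beta h_k$, with $h_0=0$. The rates are bounded, so at that moment
\[
-3\beta h_{k+1}\le\log p_{k+1}\le-\beta h_{k+1}/2 .
\]
For the same reason, all later species remain exponentially small until time $C_1\beta h_{k+1}$. The upper bound on the exit time follows from (P1), the lower bound from the bound on the rates, and the passage to $\mathcal C_{k+1}$ from (P2). This proves the claim by induction.

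Fix $h_n$ with $C_1h_n\le\delta^2T/3$, and put
\[
t_0=C_1h_{n-1}/\delta^2,\qquad T_1=h_n/(2C_1\delta^2).
\]
Every orbit is in the last cylinder from depth $t_0$ until it reaches the lid, at a depth between $2T_1$ and $T/3$. We remain free to decrease $t_0$.

\emph{Step 2: stretching.} Let $J(X)$ be the value of $(p,Y)$ at depth $t_0$, using a fixed chart for $X$. The first two derivatives of the field \eqref{eq:model} are $O(\beta)$ and $O(\beta^2)$. By Gronwall's inequality there is $C_2$, independent of the $h_j$, such that for large $\beta$ the norms of $DJ$, $D^2J$, and $(D\Phi_\beta^{t_0})^{-1}$ are at most
\[
M=e^{C_2\beta t_0}.
\]

Take a unit vector $v\in E^u$ at a point of $\Lambda_{n-1}$ close to the $p$ component of $J(X)$. By (S3), $v_j=0$ unless $p_j$ is bounded away from zero. Since $g(\cdot,t_0)$ is a submersion, the variation $v$ of $p$ is induced by a variation of the tokens at depth $t_0$ of size $O(1/\beta)$. Pulling it back, we find a unit vector $\xi$ at $X$ such that $DJ(X)\xi$ lies well inside $\mathcal K$ and has length at least $M^{-1}$.

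Choose $h_{n-1}$ so small that $t_0\le T_1/2$ and $12C_2t_0\le\lambda\delta^2T_1$. By (P3), the image of $\xi$ has length at least $M^5/C$ from depth $T_1$ until the lid is reached. The derivative of $(p,Y)$ with respect to the tokens is $O(\beta)$. Hence $\|D\Phi^{T_1}_\beta(X)\|\ge M^4$, which proves (i).

\emph{Step 3: distortion.} Consider a ball in $U$ of radius $M^{-3}$ centered at $X$. On it, $DJ\,\xi$ varies by at most $M^{-2}$. Take a segment in this ball of length $M^{-3}$, parallel to $\xi$ and parametrized by arclength $u$. Its image $\omega_0$ under $J$ is tangent to $\mathcal K$, and $|\omega_0''|/|\omega_0'|\le2M^2$. Let $\omega_\tau$ be the image after a further time $\tau$. As long as (P3) applies, variation of constants in the second variational equation gives
\begin{equation}\label{eq:dist}
\frac{|\omega_\tau''|}{|\omega_\tau'|}
\le C\frac{|\omega_0''|}{|\omega_0'|}+C\int_0^\tau|\omega'_{\tau'}|\,d\tau'
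\le CM^2+C|\omega_\tau'| .
\end{equation}

Fix $u$ in the middle third of the segment. Let $\tau(u)$ be the time $\tau_1$ before its orbit reaches the lid, and let $I(u)$ be the interval about $u$ of radius $L_0/|\omega'_{\tau(u)}(u)|$. By Step 2, $|I(u)|\le M^{-4}$, so $I(u)$ lies in the segment.

Suppose that, up to some time $\tau\le\tau(u)$, the speeds $|\omega'|$ on $I(u)$ are within a factor $2$ of their values at $u$. By (P3), the images of $I(u)$ have length at most $CL_0$, so they stay where (P3) applies. By \eqref{eq:dist}, $\log|\omega'_\tau|$ then varies on $I(u)$ by at most $C(M^{-2}+L_0)<\log2$. By continuity, the factor $2$ bound holds up to time $\tau(u)$.

\emph{Step 4: the two outcomes.} The curve $\omega_{\tau(u)}(I(u))$ extends a length at least $L_0/2$ on each side of its center. Let $\varepsilon\to0$ and let the time spent in the last cylinder tend to infinity. By (P2), any limit of such curves is centered over a point of $\varphi^{-\tau_1}\mathcal L_{n-1}$. All its backward images are tangent to the cones, so it is a strong unstable arc.

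Consequently, by (P4), for small $\varepsilon$ and large $\beta$ each of our curves contains arcs over $K_+$ and over $K_-$ whose lengths are bounded below by a positive constant. Their orbits enter small trapping neighborhoods of $p^+$ and $p^-$, respectively, within bounded time $\tau$, and hence before depth $T/2$.

By Step 3, each outcome occupies a fixed proportion of $I(u)$. The Vitali covering lemma gives a fixed proportion of the segment, and Fubini's theorem gives a fixed proportion of the ball of radius $M^{-3}$. Every ball of radius at least $M^{-2}$ contains disjoint balls of radius $M^{-3}$ filling a fixed proportion of it.

Near $p^+$, the quantity $\log p_{j_*}$ stays bounded, so $g_{j_*}=O(1/\beta)$ at depth $T$. Near $p^-$, it decreases at a rate at least $\lambda'>0$, so $g_{j_*}\le-\lambda'\delta^2T/2+O(1/\beta)$ at depth $T$. With $b=\lambda'\delta^2T/5$, the sets
\[
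\Omega_+=\{g_{j_*}(\cdot,T)\ge-b\},\qquad \Omega_-=\{g_{j_*}(\cdot,T)\le-2b\}
\]
satisfy (ii) for small $\gamma$. \qed

\section{An eight species building block}\label{sec:block}

Fix $\sigma$. We first construct the desired dynamics with eight species, allowing a nonlinear and time-dependent feedback that acts equally on all of them. Section~\ref{sec:coupled} removes both allowances. We write $\Theta$ for the Euler operator $\sum_jP_j\,\partial/\partial P_j$, in whichever variables are in use. A \emph{ray} is a half-line from the origin.

\subsection{Two sinks}

Consider the system
\begin{equation}\label{eq:eight}
\dot P_j=P_j(c_j+\sigma P_j+\rho\cdot P),\qquad 1\le j\le8 .
\end{equation}

\begin{lemma}\label{lem:sinks}
There are $c,\rho^0,\rho^1\in\R^8$ and $P_1^*>\dots>P_8^*>0$ with the following properties.
\begin{itemize}
\item[(a)] For $\rho=\rho^0$ there are equilibria $\Lambda_0=0,\Lambda_1,\dots,\Lambda_8=P^*$. Each $\Lambda_k$ has its first $k$ coordinates positive and is a hyperbolic sink in $\F_k$. For $k<8$, species $k+1$ invades it and $W_k$ tends to $\Lambda_{k+1}$.
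\item[(b)] For $\rho=\rho^1$ there is a hyperbolic sink $P^-\ne0$ on the first axis.
\item[(c)] Every $\rho$ on the segment $[\rho^0,\rho^1]$ satisfies $\sum_j\rho_j=0$ and $c_j=-\sigma P_j^*-\rho\cdot P^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho^0_j=(1+\sigma)(-1)^j$, so that $\sum_j\rho_j^0=0$. The $k$th leading principal minor of the interaction matrix is $\sigma^k(1+\sigma\sum_{j\le k}\rho^0_j)=(-1)^k$.

Given $\Lambda_k$, choose $c_{k+1}$ so that the rate of species $k+1$ there is $\eta$. At $\eta=0$ there is a simple zero eigenvalue in $\F_{k+1}$. The quadratic coefficient on the center manifold is the Schur complement, which is the ratio $-1$ of consecutive minors. The reduced equation is therefore
\[
\dot P_{k+1}=P_{k+1}\big(\eta-P_{k+1}+O(|\eta|P_{k+1}+P_{k+1}^2)\big).
\]
For small $\eta>0$, this gives $\Lambda_{k+1}$ and the connecting orbit. The new coordinate is smaller than the previous ones, whose order is unchanged. This proves (a). Note that $c_1>0$.

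Choose $P_1^->P_1^*$ if $\sigma=1$, and $0<P_1^-<P_1^*-P_2^*$ if $\sigma=-1$. Define $\rho^1_1$ by $\sigma+\rho^1_1=-c_1/P_1^-$. Then $P^-=(P_1^-,0,\dots,0)$ is an equilibrium with eigenvalues $-c_1$ and $\sigma(P_1^*-P_j^*-P_1^-)<0$ for $j\ge2$. Since $P_2^*\neq P_3^*$, the other entries of $\rho^1$ can be chosen so that $\sum_j\rho_j^1=0$ and $\rho^1\cdot P^*=\rho^0\cdot P^*$.
\end{proof}

\subsection{A linear control system}

Call a smooth function $E$ on $(0,\infty)^8$ \emph{admissible} if $\Theta E$ is bounded and $\sup\Theta E<1$. The admissible functions form a convex set containing all smooth functions that are constant on rays. For admissible $E$, possibly depending on time, consider
\begin{equation}\label{eq:feedback}
\frac{d}{d\tau}\big(\log P_j-E(P,\tau)\big)=\sigma(P_j-P_j^*).
\end{equation}

For $\rho\in[\rho^0,\rho^1]$, the function $E_\rho=\sigma\sum_j\rho_j\log(P_j/P_j^*)$ is constant on rays. By Lemma~\ref{lem:sinks}(c), its derivative along \eqref{eq:eight} is $\rho\cdot(P-P^*)$. Thus \eqref{eq:feedback} with $E=E_\rho$ is exactly \eqref{eq:eight}. Define
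\[
E_0=E_{\rho^0},\qquad E_2=\chi E_{\rho^0}+(1-\chi)E_{\rho^1},
\]
where $\chi$ is constant on rays, equals $1$ near $P^*$, and vanishes on all rays near the boundary of the orthant. Both $P^*$ and $P^-$ are sinks for the feedback $E_2$.

The substitution $u=e^E$, $w_j=u/P_j$ turns \eqref{eq:feedback} into the linear control system
\begin{equation}\label{eq:linear}
\dot w_j=\sigma(P_j^*w_j-u).
\end{equation}
The map $P\mapsto w$ permutes the rays and has logarithmic slope $\Theta E-1$ along them. It is therefore a diffeomorphism of the open orthant. If $\tilde E(w)=E(P)$, then $(1-\Theta E)(1-\Theta\tilde E)=1$, and the construction is symmetric in $P$ and $w$. Choosing an admissible $E$ thus amounts to choosing a feedback $\log u=\tilde E(w,\tau)$ with $\tilde E$ admissible. For $E_0$ and $E_2$, the point $P^*$ corresponds to $w_j^*=1/P_j^*$ and $u=1$.

Since the $P_j^*$ are distinct, \eqref{eq:linear} is controllable. We use two standard consequences~\cite{Sontag}. Affine feedback can assign any spectrum that is symmetric under conjugation. Moreover, there is a linear function $z=\zeta(w)$ such that the controlled trajectories are exactly
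\begin{equation}\label{eq:flat}
w=\mathcal J(z,\dot z,\dots,z^{(7)}),\qquad u=\mathcal Q(d/d\tau)z,
\end{equation}
with $z(\tau)$ arbitrary. Here $\mathcal J$ is a linear isomorphism and $\mathcal Q$ is a polynomial of degree eight. The equilibrium $w^*$ corresponds to a constant $z^*$.

\subsection{A chaotic attractor and two transitions}

Let $\Sigma$ be the unit tangent bundle of a closed hyperbolic surface. Its geodesic flow is Anosov, and by Hedlund's theorem~\cite{Hedlund} every unstable horocycle is dense. In the spirit of Ruelle and Takens~\cite{RT}, we insert this flow as a slow perturbation of a linear oscillation.

\begin{lemma}\label{lem:attr}
For some admissible $E_1$, Equation~\eqref{eq:feedback} has a normally attracting invariant manifold $\mathcal A\cong\mathbb S^1\times\Sigma$. On it, the flow is the product of a rotation and a slowed geodesic flow.
\end{lemma}

\begin{proof}
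Choose $u=1+k\cdot(w-w^*)$ so that the resulting matrix $L$ has eigenvalues $\pm i,\pm2i,\pm3i,\pm4i$. Since
\[
0<\det L=(1-k\cdot w^*)\prod_jP_j^*,
\]
we have $k\cdot w^*<1$. Let $v_0\ne0$ lie in the eigenplane of $\pm i$, and let $y$ range over a small closed ball in a seven-dimensional complement of $Lv_0$. Then $(\theta,y)\mapsto e^{\theta L}(v_0+y)$, with $\theta\in\R/2\pi\mathbb Z$, is an embedding.

Embed $\Sigma$ in the interior of the ball, and extend its geodesic field to a field $Z$ for which $\Sigma$ is normally attracting. Put
\[
z(\theta,y)=z^*+\iota\,\zeta\big(e^{\theta L}(v_0+y)\big).
\]
Define $w(\theta,y)$ and $u(\theta,y)$ by \eqref{eq:flat}, with $d/d\tau$ replaced by $\partial_\theta+\epsilon Z\cdot\partial_y$. For $\epsilon=0$, we recover $w=w^*+\iota e^{\theta L}(v_0+y)$ and the affine feedback. For small $\epsilon>0$, independent of the amplitude $\iota$, the map $w$ is still an embedding. Thus $u$ is a function of $w$ on a tube, and with this feedback \eqref{eq:linear} is conjugate to $\dot\theta=1$, $\dot y=\epsilon Z(y)$.

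On the tube, $\log u$ differs from the admissible function $\sum_jk_jw_j^*\log(w_j/w_j^*)$ by a function of size $O(\iota\epsilon+\iota^2)$ with gradient $O(\epsilon+\iota)$. Cut off this difference away from $\mathcal A$, using a cutoff with gradient $O(1/\iota)$. For small $\epsilon$ and $\iota$, the result is admissible.
\end{proof}

\begin{lemma}\label{lem:trans}
Suppose that the ball, $\epsilon$, and $\iota$ above are small. There are smooth families of admissible functions $E_{01}(\cdot,\tau)$ and $E_{12}(\cdot,\tau)$, changing only during an interval $[0,\tau_2]$, with the following properties.
\begin{itemize}
\item[(a)] The family $E_{01}$ leads from $E_0$ to $E_1$, and carries $P^*$ into the basin of $\mathcal A$.
\item[(b)] The family $E_{12}$ leads from $E_1$ to $E_2$. At time $0$, every sufficiently long strong unstable arc of $\mathcal A$ contains points tending to $P^*$ and points tending to $P^-$.
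\end{itemize}
\end{lemma}

\begin{proof}
We first explain how to turn controls into feedback. Let $\Gamma$ be a point or a finite union of circles in $w$-space, whose projection to the space of rays is an embedding. Suppose that a smooth family of trajectories of \eqref{eq:linear}, with $w>0$ and $u>0$, takes the components of $\Gamma$ into prescribed open sets.

By \eqref{eq:flat}, this family is described by a function $z(\theta,\tau)$ with $\theta\in\Gamma$. Two trajectories lie on the same ray at the same time when seven equations hold in the three unknowns $(\theta,\theta',\tau)$. The projection fails to be an immersion when seven equations hold in $(\theta,\tau)$. Both are conditions of codimension seven on the jets of $z$. By multijet transversality~\cite{GG}, a small perturbation away from $\tau=0$ makes the projection an embedding at all times.

The values of $\log u$ then extend to a smooth function $\tilde E(w,\tau)$ that is constant on rays. This admissible feedback realizes the family. We can join it to any given admissible feedbacks at the two ends by convex interpolation over very short intervals. The endpoints remain in the prescribed open sets.

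For (a), interpolate with a fixed cutoff between $z^*$ and the function $z(\tau)$ of an orbit in $\mathcal A$. Positivity holds because $\iota$ is small.

For (b), take two circles $\Gamma_\pm=\mathbb S^1\times\{y_\pm\}\subset\mathcal A$. As $\iota\to0$, the rescaled projection to rays converges to the linear projection along $w^*$, which in \eqref{eq:flat} forgets only $z$. For $y=0$ and $\epsilon=0$, the function $z-z^*$ is a sinusoid of period $2\pi$, so $(\dot z,\ddot z)$ embeds the circle. Hence each $\Gamma_\pm$ projects to an embedded circle. The rays through $\Gamma_+$ form a surface, which cannot meet all the circles in the three-parameter family. We may therefore choose $y_-$ so that the two projections are disjoint.

Bring both circles to rest at $w^*$ by cutting off $z-z^*$, and leave $\Gamma_+$ there. It remains to steer $w^*$ into the basin of $P^-$. We can make all ratios $w_1/w_j$, $j\ge2$, arbitrarily small. If $\sigma=-1$, use a very small control for a long time, so that $w_1$ decays fastest. If $\sigma=1$, use a very large control for a short time. This subtracts nearly the same amount from all coordinates, of which $w_1^*$ is the smallest.

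Any positive multiple of this trajectory is also a trajectory, and any positive multiple of $w^*$ can be reached first by varying $z$ slowly. We can thus arrange that, under $E_2$, the endpoint has $P_1=P_1^-$ and all other $P_j$ small. It then lies in the basin of $P^-$.

The resulting feedback sends neighborhoods of $\Gamma_+$ and $\Gamma_-$ into the two basins. The strong unstable curves of $\mathcal A$ are the horocycles in the sets $\{\theta\}\times\Sigma$. By Hedlund's theorem and compactness, every sufficiently long arc meets both neighborhoods.
\end{proof}

\section{Switches as coupled systems}\label{sec:coupled}

A \emph{feedback system of type $\sigma$} is an autonomous system
\begin{equation}\label{eq:general}
\frac{d}{d\tau}\big(\log p_k-\psi(p)\big)=c_k+(Sp)_k+\rho\cdot p,
\qquad S\in\mathcal S_\sigma,\quad \Theta\psi<1,
\end{equation}
where $\psi$ is smooth up to the boundary of the orthant. Solving for $\dot\psi$ requires only division by $1-\Theta\psi$, so this is a Kolmogorov system. We construct a switch in this class, and then add species until $\psi=0$.

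\subsection{Twin species as clocks}

\begin{lemma}\label{lem:twins}
Some feedback system of type $\sigma$ has a chaotic switch.
\end{lemma}

\begin{proof}
\emph{The species.} Choose a polygonal path $\bar\rho(\pi)$, $0\le\pi\le I$, from $\rho^0$ to $\rho^1$, which on $[i-1,i]$ is affine and changes only one coordinate $j(i)$. For large $I$, we can make it as close as we wish to a smooth path $\rho(\pi)$ in $[\rho^0,\rho^1]$ with the same endpoints, constant near its ends. Extend both paths by $\rho^1$ to $[I,I+2]$, and put $j(I+1)=j(I+2)=1$.

We divide the species into eight groups. The original species $j$ belongs to group $j$ and has generation zero and coefficients $c_j,\rho_j^0$. For $1\le i\le I+2$, add species $8+i$ to group $j=j(i)$. Its generation $\operatorname{gen}(8+i)$ exceeds that of the previous member by one. Its coefficients are $c_j+\eta\operatorname{gen}(8+i)$ and $\bar\rho_j(i)$, where $\eta>0$ is small.

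Let $S_{kl}=\sigma$ if $k$ and $l$ belong to the same group, and $S_{kl}=0$ otherwise. Then $\sigma S$ is symmetric positive semidefinite, so $S\in\mathcal S_\sigma$. Let $P_j$ be the sum of the species in group $j$, and set
\[
\pi=\sum_{j=1}^8\ \sum_{k\text{ in group }j}\operatorname{gen}(k)\,\frac{p_k}{P_j}\ \in[0,I+2].
\]
Whatever $\psi$ is, two members of one group satisfy
\begin{equation}\label{eq:clock}
\frac{d}{d\tau}\log\frac{p_k}{p_l}=\eta\big(\operatorname{gen}(k)-\operatorname{gen}(l)\big).
\end{equation}
Thus each new member replaces its predecessor. Consider the $i$th replacement, with the previously replaced species absent. Then $\pi=i-1+s$, where $s$ is the share of the new member in its group. The \emph{clock} $\eta^{-1}\log(s/(1-s))$ increases at unit speed.

\emph{The feedback.} Define $E(P,\pi)$ to be $E_0$ for $\pi\le I$. On $[I,I+1]$ and $[I+1,I+2]$, define it to be $E_{01}$ and $E_{12}$, respectively, evaluated at the corresponding clock. This function is smooth, since the transitions take finite time. Put
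\[
\psi=E(P,\pi)-E_{\rho(\pi)}(P).
\]
Since $\pi$ is constant on rays, $\Theta\psi<1$.

We modify $\psi$ for $P$ outside a large compact subset of $(0,\infty)^8$, so that it has compact support in $P$. First multiply by a cutoff that is constant on rays. Next compose the logarithmic radius with a function whose slope lies in $[0,1]$ and vanishes outside a bounded interval. The result is bounded, and is radially constant near zero and infinity, where we cut it off slowly. These operations preserve $\Theta\psi<1$ and preserve the rays on which $\psi$ vanishes. The new $\psi$ is smooth on the closed orthant.

\emph{The dynamics.} On $\F_8$ we have $\psi=0$, so Lemma~\ref{lem:sinks}(a) supplies $\Lambda_0,\dots,\Lambda_8$. During a replacement, Lemma~\ref{lem:sinks}(c) and $\dot\pi=O(\eta)$ give
\[
\frac{d}{d\tau}E_{\rho(\pi)}(P)=\rho(\pi)\cdot(P-P^*)+O(\eta).
\]
Hence, on our compact set,
\[
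\frac{d}{d\tau}\big(\log P_j-E(P,\pi)\big)=\sigma(P_j-P_j^*)+\big(\bar\rho(\pi)-\rho(\pi)\big)\cdot P+O(\eta).
\]
Choose $I$ large and then $\eta$ small. This is then an arbitrarily small perturbation of \eqref{eq:feedback}, in $C^1$ with respect to $P$ and uniformly in the clock. After the last transition, $\psi$ vanishes near $P^-$, where the system is an $O(\eta)$ perturbation of \eqref{eq:eight} with $\rho=\rho^1$.

During the first $I$ replacements, $P$ remains in a small trapping neighborhood of the sink $P^*$. Each ends at a nearby hyperbolic equilibrium $\Lambda_{8+i}$. By Lemma~\ref{lem:trans}(a), the next replacement carries the orbit into a small trapping neighborhood of $\mathcal A$. Let $\Lambda_{9+I}$ be the maximal invariant set in that neighborhood, within the face reached when this replacement is complete. Together with \eqref{eq:clock}, this proves (S1) and (S2), with $n=10+I$.

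Within its face, $\Lambda_{9+I}$ inherits the dominated splitting of $\mathcal A$. The transverse growth rates are at most $\eta$ by \eqref{eq:clock}, which gives (S3) for small $\eta$. On $W_{n-1}$ the previously replaced species vanish, and the strong unstable curves lie in level sets of the last clock. When this clock reads zero, their arcs of any fixed length are close to strong unstable arcs of $\mathcal A$. Lemma~\ref{lem:trans}(b) and compactness give (S4), for the sinks $p^+$ and $p^-$ formed by the newest species near $P^*$ and $P^-$. The newest member of group $2$ satisfies (S5).
\end{proof}

\subsection{Replacing feedback by fast species}

\begin{lemma}\label{lem:helper}
Suppose that \eqref{eq:general} has a chaotic switch. Let $\ell$ be an affine function, positive on the domain, with $\ell(0)=1$. Let $\sigma\kappa<0$, and suppose that
\[
\phi=\log\ell+\kappa(\psi-\log\ell)
\]
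satisfies $\Theta\phi<1$. Then some feedback system of type $\sigma$, with one more species and with feedback function $\phi$, has a chaotic switch.
\end{lemma}

\begin{proof}
Call the new species $q$. For large $K$, put $\xi=\sigma K(q-\ell(p))$ and consider
\[
\frac{d\log p_k}{d\tau}=c_k+(Sp)_k+R,\qquad
\frac{d\log q}{d\tau}=\xi+R,\qquad
R=\kappa\,\rho\cdot p+(\kappa-1)\xi+\dot\phi .
\]
This has the form \eqref{eq:general}, with the matrix
\[
S'=\begin{pmatrix}S&0\\ v^\top&\sigma K\end{pmatrix},\qquad v=-\sigma K\nabla\ell .
\]
To see that $S'\in\mathcal S_\sigma$, we may assume $S=\sigma GD$. With $b=\sigma D^{-1}v$,
\[
S'=\lim_{\epsilon\downarrow0}\ \sigma\begin{pmatrix}G&b\\ b^\top&K/\epsilon\end{pmatrix}\begin{pmatrix}D&0\\0&\epsilon\end{pmatrix},
\]
and the symmetric factor is positive definite for small $\epsilon$.

In the variables $(p,\xi)$, the term $R$ is independent of $K$ and affine in $\xi$, with slope $(\kappa-1)/(1-\Theta\phi)$. Moreover,
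\[
K^{-1}\dot\xi=\sigma\Big(\ell\xi+(\ell-\Theta\ell)R-\sum_kp_k\,\partial_k\ell\,\big(c_k+(Sp)_k\big)\Big)+O(K^{-1}).
\]
The leading term is affine in $\xi$, with slope
\[
\sigma\ell\,\frac{1-\Theta\phi+(\kappa-1)(1-\Theta\log\ell)}{1-\Theta\phi}
=\sigma\kappa\,\ell\,\frac{1-\Theta\psi}{1-\Theta\phi}<0 .
\]
Extend the equations smoothly across the coordinate hyperplanes. Fenichel's theorem~\cite{Fenichel} gives, over any compact part of the domain and for large $K$, a locally invariant, normally attracting graph $q=\ell(p)+O(K^{-1})$. It contains all backward orbits that remain near it. The rates on the graph converge in $C^1$ to those obtained by setting the leading term equal to zero.

In that limit, $\xi+R=d\log\ell/d\tau$. Therefore
\[
\kappa R=\kappa\,\rho\cdot p+\frac{d}{d\tau}\big(\phi+(\kappa-1)\log\ell\big),
\]
which says that $R=\rho\cdot p+\dot\psi$. The limit system is \eqref{eq:general}, so by Lemma~\ref{lem:persist} the system on the graph has a switch.

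List $q$ as the first species. On the axis $p=0$ we have $\dot q=\sigma\kappa Kq(q-1)$. Thus $q$ invades the origin and tends to $1$, which is the point of the graph over $p=0$. For the remaining invariant sets and the sinks, take those on the graph. Their unstable sets and strong unstable curves lie in the graph, and the contracted normal direction is adjoined to $E^{cs}$. Properties (S1)--(S5) follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Restrict the system of Lemma~\ref{lem:twins} to a large bounded box. Consider the functions $\ell=1+v\cdot p$, with $v$ so small that $\ell>1/2$ and $|\Theta\log\ell|\le1/10$ on the box. Differentiating in $v$ at $v=0$ shows that the $C^2$-closed span of the functions $\log\ell$ contains every nonconstant monomial. Additive constants in $\psi$ are irrelevant. By Lemma~\ref{lem:persist}, we may therefore assume that
\[
\psi=\sum_{i=1}^Lb_i\log\ell_i .
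\]
Apply Lemma~\ref{lem:helper} with $\ell=1$ and small $|\kappa|$. This multiplies $\psi$ by $\kappa$, so we may also assume $\sum_i|b_i|\le1/10$.

Now apply the lemma twice with $\ell=\ell_L$, first with $\kappa=-\sigma$ and then with $\kappa=-\sigma/(1-b_L)$. The combined effect is
\[
\psi\longmapsto\frac{\psi-b_L\log\ell_L}{1-b_L},
\]
which removes the last term. Repeat this procedure. After the terms in a set $\mathcal I$ have been removed, the remaining coefficients are $b_i/(1-\sum_{l\in\mathcal I}b_l)$, and their absolute values sum to at most $1/9$. Every function encountered thus satisfies $|\Theta\phi|\le2/10+1/90<1$, so the lemma applies at each step. After $2L$ applications the feedback function is zero. We have obtained a Lotka--Volterra system of type $\sigma$ with a chaotic switch.
\end{proof}

\section{Conclusions}

Chaos in self-attention does not require special matrices, constant weights, or unlimited depth. For almost every head of sufficiently large rank, an open set of prompts drives the attention weights to a chaotic attractor of the fast dynamics, and the state on that attractor decides the output. As the temperature falls, the precision needed to predict this output grows exponentially. Gradient structure determines the eventual fate of orbits, but it does not prevent this behavior.

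The result has definite limits. We have not estimated $d_0$ and $N_0$, and the construction presumably makes them very large. The set $U$ is small, the required inverse temperature is large, and the separation of outputs is proved at small depths. The theorem does not validate the three-particle attractors observed in~\cite{MJ}, and it does not say that typical prompts are chaotic.

Several questions follow. What are the smallest dimension and number of tokens for which Theorem~\ref{thm:main} holds? Does the probability that a random prompt meets a chaotic tie tend to one as the context grows? Finally, (H1) and (H2) involve only linear algebra, and persistent ties between scores can be observed during inference. It would be interesting to learn whether trained networks make use of this mechanism or learn to avoid it.

\end{document}
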